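# When stoichiometry can replace Hessian bounds in feasible-side real-time optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modifier adaptation can approach a KKT point of an uncertain plant through feasible iterates if bounds on the plant curvature are known. This paper determines when such bounds are unnecessary for steady-state reaction systems with known stoichiometry. The rates are unknown monotone functions of prescribed monomials in the concentrations and may be arbitrarily steep. Only their direct dependence on the inputs, if any, needs a known Lipschitz bound. The answer is a finite determinant test. If the test is passed, a modifier-adaptation scheme with exact composition and gradient measurements remains feasible from any strictly feasible start. For smooth plants satisfying a constraint qualification, it accumulates only at KKT points, and its cost increases are finite in number and arbitrarily small in total. If the test is failed, there is a single-input problem on which no scheme, even a randomized one, can guarantee a feasible first move. When the test is passed and the rates are measured and Lipschitz in the log-concentrations with a known constant, a gradient-free feasible-side scheme finds a near-global optimum over the region connected to the start with a constraint margin. The exponent in its experiment count does not depend on the number of inputs. The Williams–Otto reactor passes the test.

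*Keywords:* Real-time optimization; Modifier adaptation; Feasible-side convergence; Reaction networks; Global optimization

## 1. Introduction

Real-time optimization (RTO) uses plant measurements to compensate for an inaccurate process model. Modifier adaptation does so through first-order corrections of the cost and constraints, so that its fixed points are KKT points of the plant [13]. Marchetti, Faulwasser and Bonvin [14] added quadratic terms that turn the modified functions into convex upper bounds, which makes every iterate feasible and the cost monotone. The coefficients of these terms must dominate the Hessians of the plant-model mismatch. The authors point out that such coefficients are unknown in practice, and leave their estimation and adaptation open.

Other feasible-side methods have the same difficulty. The conditions of Bunin et al. [8], local quadratic approximations [12], barrier methods [23] and primal-dual methods [24] use known Lipschitz or smoothness constants. Safe Bayesian optimization uses a known norm or Lipschitz bound [11,21], or distributional assumptions from which a bound is inferred [9,22]. Constants can also be estimated from models or adapted online [7,20], but a violation may occur while the estimate is too small.

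For a reactor, the stoichiometry is often much better known than the kinetics. Consider $A+B\to C$ in a stirred tank with feed concentrations $1\pm u$ and extent $w=kx_Ax_B$. The curvature $|w''(0)|=2k/\sqrt{1+4k}$ is unbounded in the rate constant $k$. Yet $|w'|\le1$ for every $k$, because a fast reaction is held back by its limiting reactant. We ask which networks restrain themselves in this way, and whether that suffices for RTO. For the monotone kinetics of Section 2, the results are as follows.

1. A finite test yields computable bounds on the plant that involve no kinetic constant, apart from a bound on any direct effect of the inputs on the rates (Theorem 1).
2. For smooth plants with a constraint qualification and exact measurements, feasible-side convergence to the KKT set can be guaranteed for all problems on a network if and only if the network passes the test (Theorems 2 and 3).
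3. With measured rates and bounded reaction orders, the test also gives feasible-side global optimization over the region connected to the start with a margin. In the simplest setting, a fixed plant requires $O(1/\varepsilon)$ experiments for accuracy $\varepsilon$, whatever the number of inputs (Theorem 4).

The algebra builds on reaction network theory. Determinant and sign conditions that exclude multiple steady states are classical [3,10,16,19], and expansions over assignments of reactants to reactions appear in [6,25]. Sensitivity has been bounded from below by network structure [18] and evaluated at the vertices of parameter boxes [5]. Structural contraction is studied in [1]. The convex-hull argument below follows an idea used for weighted least squares in [4]. The new elements are the exact condition for feasible-side RTO, which is strictly stronger than the absence of multiplicities, and the experiment count that it yields.

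Section 2 formulates the problem and the test, and Section 3 derives the bounds. Section 4 treats modifier adaptation and the converse result, and Section 5 treats global optimization. Section 6 examines the Williams–Otto reactor, and Section 7 concludes.

## 2. Preliminaries

The Euclidean norm is written $|\cdot|$. The maximum norm and its induced matrix norm are written $\|\cdot\|$.

### 2.1. Real-time optimization of reaction systems

The input $u$ ranges over a compact box $\mathcal U\subset\mathbb R^{n_u}$. The steady-state concentrations $x\in\mathbb R^{n_x}_{>0}$ satisfy

$$f(x,u):=b(u)+S\,r(x,u)-x=0. \tag{1}$$

Here $b$ is the feed composition and $S\neq0$ is the $n_x\times n_r$ stoichiometric matrix, with columns $S_j$. The vector $r$ contains the reaction rates multiplied by the residence time. Any real matrix $S$ is allowed, so tanks connected by fixed known flows can also be written in this form.

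Qualitative knowledge of the kinetics is described by a finite set of *links*. A link $\ell$ consists of a reaction $j(\ell)$ and an exponent vector $c_\ell\in\mathbb R^{n_x}$. It states that this reaction is promoted by the monomial with logarithm

$$z_\ell=c_\ell^{\mathsf T}\ln x .$$

For $A+B\to C$, two unit-vector links describe an arbitrary nondecreasing function of $x_A$ and $x_B$. A single link can describe an arbitrary nondecreasing function of $x_Ax_B$. Negative exponents describe inhibition. The matrix $S$ together with the links is called the *structure*.

With $x_p(u)$ denoting the plant steady state, the RTO problem is

$$\begin{aligned}\min_{u\in\mathcal U}\quad&\Phi_p(u):=g_0(u,x_p(u))\\ \text{s.t.}\quad&G_{p,i}(u):=g_i(u,x_p(u))\le0,\qquad i=1,\dots,n_g.\end{aligned} \tag{2}$$

We take $n_g\ge1$ and also write $G_{p,0}=\Phi_p$.

### 2.2. Plant and model assumptions

**Assumption 1** *(Monotone kinetics).*

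a) Each $r_j$ is an unknown continuous function of $u$ and of the variables $z_\ell\in\mathbb R$ with $j(\ell)=j$. It is nondecreasing in each $z_\ell$.

b) For a known map $q:\mathcal U\to\mathbb R^{n_q}$, one has $\|r(x,u)-r(x,u')\|\le\|q(u)-q(u')\|$.

c) Equation (1) has a positive solution for every $u\in\mathcal U$.

d) The structure, $b$ and the $g_i$ are known. The functions $b$, $q$ and $g_i$ are Lipschitz, with the $g_i$ scaled so that
$$|g_i(u,x)-g_i(u',x')|\le|u-u'|+\|x-x'\|.$$

Part b) accounts for inputs such as temperature. If only the feed composition is manipulated, then $n_q=0$ and no number related to the kinetics is assumed known. Zero rates are allowed, so the structure may include reactions that do not occur. We fix $\kappa>0$ such that

$$\|b(u)-b(u')\|+\|S\|\,\|q(u)-q(u')\|\le\kappa|u-u'|. \tag{3}$$

The next assumption corresponds to those of [14], with composition measurements added. It is used only in Section 4.

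**Assumption 2** *(Smoothness and exact measurements).* The plant functions $G_{p,i}$ and their models $G_i$, $i=0,\dots,n_g$, are twice continuously differentiable. At every feasible point, the gradients of the active plant and box constraints are linearly independent. The composition and the values and gradients of the $G_{p,i}$ are measured exactly.

### 2.3. Self-limiting structures

Let $B$ have columns $S_{j(\ell)}$ and let $C$ have rows $c_\ell^{\mathsf T}$, one for each link. For a set $J$ of links, $B_J$ and $C_J$ denote the corresponding submatrices. We call $J$ *independent* if $B_J$ has independent columns and $C_J$ has independent rows. Subsets of independent sets are independent.

For a set $I$ of $|J|$ species, let $B_{I,J}$ and $C_{J,I}$ be the corresponding square submatrices, and put

$$\Delta(J,I)=\det C_{J,I}\,\det(-B_{I,J}).$$

The empty set is independent, and empty determinants equal one.

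**Definition 1** *(Self-limiting structure).* A structure is *self-limiting* if, for every independent $J$, the numbers $\Delta(J,I)$ are nonnegative and not all zero. It is *uniformly self-limiting* if, for every independent $J$, one has $\Delta(J,I)>0$ whenever $\det C_{J,I}\ne0$.

The second property implies the first. They coincide when each link involves one species, since exactly one $I$ then has $\det C_{J,I}\ne0$.

**Example 1** *(Rates driven by affinity).* If reaction $j$ has the single link $c_j=-S_j$, then $\Delta(J,I)=(\det C_{J,I})^2$. The structure is uniformly self-limiting for every $S$.

**Example 2** *(Cracking and isomerization).* Suppose that mass is conserved and that each reaction consumes one species, which is its only link. Such a structure is uniformly self-limiting.

To see this, take an independent $J$ and let $I$ list its reactants in the same order. In mass units, $N=-B_{I,J}$ has nonpositive off-diagonal entries and nonnegative column sums. Hence $\det N\ge0$ by diagonal dominance. If $Ny=0$, then $N(|y_\ell|)_\ell\le0$ componentwise. Summing the components shows that every column with $y_\ell\ne0$ has sum zero, so the products of that reaction all lie in $I$. Thus $B_Jy=0$, which forces $y=0$. Therefore $\det N>0$.

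**Example 3** *(Catalysis).* Consider $E+A\to EA$ and $EA\to E+P$. With the monomials $x_Ex_A$ and $x_{EA}$ as links, the pair of reactions gives $\Delta=1$ for $I=\{A,EA\}$ and $\Delta=0$ for $I=\{E,EA\}$. This structure is self-limiting, but not uniformly so. If the first rate may depend on $x_E$ and $x_A$ separately, the links through $E$ and $EA$ fail the test. All $\Delta(J,I)$ remain nonnegative in that case, so Lemmas 1 and 2a below still exclude multiple steady states.

## 3. Upper bounds from stoichiometry

For a positive diagonal matrix $\Lambda=\operatorname{diag}(\lambda_l)$, put $N_J(\Lambda)=-C_J\Lambda B_J$. The Cauchy–Binet formula gives

$$P_J(\Lambda):=\det N_J(\Lambda)=\sum_I\Delta(J,I)\prod_{l\in I}\lambda_l. \tag{4}$$

Whenever the inverses exist, define

$$Z_J(\Lambda)=\mathrm{Id}+B_JN_J(\Lambda)^{-1}C_J\Lambda,\qquad Z_{J,I}=\mathrm{Id}-B_JB_{I,J}^{-1}E_I,$$

where $E_I$ extracts the coordinates in $I$. The matrix $Z_{J,I}$ is a limiting-reactant calculation. It gives the response to a feed change when the reactions in $J$ adjust so as to hold the species in $I$ constant.

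**Lemma 1** (Secant form). *Let Assumption 1a hold. For all positive $x,x'$ and all $u$,*

$$f(x,u)-f(x',u)=(\mathrm{Id}-BDC\Lambda)(x'-x), \tag{5}$$

*for some $D=\operatorname{diag}(d_\ell)\ge0$ and some $\Lambda$ with $1/\lambda_l$ between $x_l$ and $x'_l$.*

**Proof.** The mean value theorem gives $\ln x'-\ln x=\Lambda(x'-x)$. Changing the arguments of $r_j$ one at a time writes its increment as $\sum_{j(\ell)=j}d_\ell(z'_\ell-z_\ell)$, with $d_\ell\ge0$ by monotonicity. Substitution gives (5). If the rate does not depend on $z_\ell$, one can take $d_\ell=0$. □

**Lemma 2** (Limiting-reactant expansion). *Let $D\ge0$ and $\Lambda>0$ be diagonal, and write $d^J=\prod_{\ell\in J}d_\ell$.*

a) *For every structure, $\det(\mathrm{Id}-BDC\Lambda)=\sum_{J\text{ independent}}d^JP_J(\Lambda)$.*

b) *For a self-limiting structure, $(\mathrm{Id}-BDC\Lambda)^{-1}$ exists and is a convex combination of the $Z_J(\Lambda)$ with $J$ independent.*

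c) *For a uniformly self-limiting structure, each such $Z_J(\Lambda)$ is a convex combination of the $Z_{J,I}$ with $\Delta(J,I)>0$.*

**Proof.** Part a). Expand $\det(\mathrm{Id}-BDC\Lambda)=\det(\mathrm{Id}-DC\Lambda B)$ in principal minors. The minor $\det(-C_J\Lambda B_J)$ vanishes unless $J$ is independent.

Part b). By (4), $P_J>0$ for every independent $J$. The determinant $T$ in part a) is therefore at least one. Take arbitrary vectors $v,a$ and consider

$$\det(\mathrm{Id}-BDC\Lambda+t\,va^{\mathsf T}).$$

The coefficient of $t$ is $T\,a^{\mathsf T}(\mathrm{Id}-BDC\Lambda)^{-1}v$. It can also be found by appending the column $v$ to $B$, the row $-a^{\mathsf T}$ to $C\Lambda$ and the entry $t$ to $D$, and expanding as in part a). Sets $J$ that are not independent again contribute zero. The result is

$$\sum_{J\text{ independent}}d^J\det\begin{bmatrix}N_J&-C_J\Lambda v\\a^{\mathsf T}B_J&a^{\mathsf T}v\end{bmatrix}=\sum_{J\text{ independent}}d^JP_J\;a^{\mathsf T}Z_J(\Lambda)v,$$

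by the Schur complement formula. The required convex weights are $d^JP_J/T$.

Part c). Apply Cramer's rule to $N_J^{-1}C_J\Lambda v$ and expand each numerator by Cauchy–Binet. Terms with $\det C_{J,I}=0$ vanish. In all other terms $B_{I,J}$ is invertible, and Cramer's rule gives

$$N_J^{-1}C_J\Lambda v=\sum_{I:\,\Delta(J,I)>0}\frac{\Delta(J,I)\prod_{l\in I}\lambda_l}{P_J}\,(-B_{I,J})^{-1}E_Iv .$$

By (4), the weights sum to one. □

For a self-limiting structure, define

$$\chi(x)=\max\Big\{\|Z_J(\Lambda)\|:\ J\text{ independent},\ \tfrac1{2x_l}\le\lambda_l\le\tfrac2{x_l}\ \ \forall l\Big\},\qquad\mu(x)=\tfrac14\min_lx_l. \tag{6}$$

By continuity, $\chi$ is bounded on compact subsets of the positive orthant. For a uniformly self-limiting structure, we use instead

$$\chi(x)\equiv\bar\chi:=\max_{\Delta(J,I)>0}\|Z_{J,I}\|,\qquad\mu(x)\equiv\infty. \tag{7}$$

Neither definition involves the rate laws.

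**Theorem 1** (Kinetics-free bounds). *Let the structure be self-limiting and let Assumption 1 hold. Then:*

a) *The steady state $x_p(u)$ is unique and continuous in $u$.*

b) *For every positive $x$ with $\chi(x)\|f(x,u)\|<2\mu(x)$,*
$$\|x_p(u)-x\|\le\chi(x)\|f(x,u)\|. \tag{8}$$

c) *In the uniformly self-limiting case, for every positive $x$,*
$$x_p(u)-x\in\operatorname{conv}\{Z_{J,I}f(x,u):\Delta(J,I)>0\}.$$

**Proof.** By Lemmas 1 and 2, $f(\cdot,u)$ is injective, which gives uniqueness. Taking $x'=x_p(u)$ in (5) gives c), and hence b) under (7).

Under (6), let $Q$ be the closed cube with center $x$ and radius $2\mu(x)$. The same lemmas give

$$\|x'-x\|\le\chi(x)\|f(x',u)-f(x,u)\|\qquad\text{for }x'\in Q.$$

By invariance of domain, $f(\operatorname{int}Q,u)$ is open. Its boundary lies in $f(\partial Q,u)$, whose distance from $f(x,u)$ is at least $2\mu(x)/\chi(x)$. The set therefore contains the open ball of that radius around $f(x,u)$, and in particular the origin. Thus $x_p(u)\in Q$, and (8) follows.

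Finally, if $x_k=x_p(u_k)$, then (3) gives $\|f(x_k,u)\|\le\kappa|u-u_k|$. Hence

$$\|x_p(u)-x_k\|\le\kappa\chi(x_k)|u-u_k|\quad\text{whenever }\kappa\chi(x_k)|u-u_k|\le\mu(x_k). \tag{9}$$

This proves continuity. □

**Remark 1** *(Sharpness).* In the uniform case, the convex hull of the $Z_{J,I}$ cannot be reduced if all feeds and kinetics are to be covered. Take rates that are affine in the $z_\ell$, with slope $d$ on $J$ and zero elsewhere. As $d\to\infty$, their feed sensitivity at $x$ tends to $Z_J(\operatorname{diag}(1/x_l))$. This matrix tends to $Z_{J,I}$ when the concentrations in $I$ are scaled to zero by a common factor.

## 4. Modifier adaptation without Hessian bounds

### 4.1. RTO formulation

The scheme combines the modified functions of [14] with a method-of-centers target [17] and an input filter in the spirit of [8]. The filter gain comes from (9), so an underestimated curvature cannot cause a violation.

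Choose a tolerance $\eta>0$. Choose $\delta_0>0$ such that the model Hessians satisfy $\nabla^2G_i\succeq-(\delta_0/2)\,\mathrm{Id}$ on $\mathcal U$. At iteration $k$, form

$$\begin{aligned}M_{i,k}(u)={}&G_i(u)+(G_{p,i}-G_i)(u_k)\\&+\nabla(G_{p,i}-G_i)(u_k)^{\mathsf T}(u-u_k)+\tfrac{\delta_k}2|u-u_k|^2\end{aligned}$$

for $i=0,\dots,n_g$. Let $u_k^\star$ minimize over $\mathcal U$ the strongly convex function

$$H_k(u)=\max\{M_{0,k}(u)-\Phi_p(u_k),\ M_{1,k}(u),\dots,M_{n_g,k}(u)\}, \tag{10}$$

and put $\theta_k=-H_k(u_k^\star)$. Stop if $\theta_k=0$. Otherwise let

$$x_k=x_p(u_k),\qquad s_k=-\max_{i\ge1}G_{p,i}(u_k),\qquad L_k=1+\kappa\chi(x_k),$$

and apply

$$\begin{gathered}u_{k+1}=u_k+K_k(u_k^\star-u_k),\qquad K_k=\min\Big\{1,\frac{t_k}{|u_k^\star-u_k|}\Big\},\\ t_k=\min\Big\{\frac{\mu(x_k)}{\kappa\chi(x_k)},\ \frac{s_k}{2L_k},\ \frac{\eta\delta_0}{2\delta_kL_k}\Big\}.\end{gathered} \tag{11}$$

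Set $\delta_{k+1}=2\delta_k$ if $G_{p,i}(u_{k+1})>M_{i,k}(u_{k+1})$ for some $i\ge0$, and $\delta_{k+1}=\delta_k$ otherwise. Under (7), the scheme does not use the composition measurement.

### 4.2. Feasible-side global convergence

Let $\beta\ge\delta_0$ bound the eigenvalues of all $\nabla^2(G_{p,i}-G_i)$ on $\mathcal U$ from above. This number is used only in the analysis.

**Theorem 2** (Feasible-side global convergence). *Let the structure be self-limiting, let Assumptions 1 and 2 hold, and let $s_0>0$. Then:*

a) *Every iterate satisfies the plant constraints strictly.*

b) *The scheme stops at a KKT point of (2), or all its accumulation points are KKT points. If the KKT points are isolated, the iterates converge.*

c) *The cost decreases strictly at all but at most $\lceil\log_2(\beta/\delta_0)\rceil$ iterations. The sum of all cost increases is at most $\eta$.*

**Proof.** We argue in four steps.

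*Step 1.* By (9), (11) and Assumption 1d,

$$|G_{p,i}(u_{k+1})-G_{p,i}(u_k)|\le L_kt_k\le\min\Big\{\frac{s_k}2,\frac{\eta\delta_0}{2\delta_k}\Big\}. \tag{12}$$

Thus $s_{k+1}\ge s_k/2>0$, which proves a). In particular, $H_k(u_k)=0$ and $\theta_k\ge0$.

*Step 2.* By Taylor's theorem, a doubling requires $\delta_k<\beta$. There are therefore at most $\lceil\log_2(\beta/\delta_0)\rceil$ doublings. By (12), the cost increases at these iterations sum to at most $\eta$. At every other iteration, convexity of the $M_{i,k}$ gives

$$\Phi_p(u_{k+1})\le\Phi_p(u_k)-K_k\theta_k,\qquad s_{k+1}\ge(1-K_k)s_k+K_k\theta_k. \tag{13}$$

This proves c).

*Step 3.* Suppose that the scheme does not stop, and consider the iterations after the last doubling. By (13), $\sum K_k\theta_k<\infty$. The set $x_p(\mathcal U)$ is a compact subset of the positive orthant, so (11) gives $K_k\ge c\min\{1,s_k\}$ for some $c>0$.

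If $\sum K_k$ were finite, the inequality $s_{k+1}\ge(1-K_k)s_k$ would keep $s_k$ away from zero. The same would then hold for $K_k$, a contradiction. Hence $\sum K_k=\infty$ and $\liminf\theta_k=0$.

Since $\delta_k$ is now constant, $\theta_k=\theta(u_k)$ for a uniformly continuous function $\theta$ on the feasible set. Suppose that $\limsup\theta_k>2a>0$. Then $\theta_k$ passes infinitely often from above $2a$ to below $a$. By uniform continuity, each passage covers at least a fixed distance $\varrho>0$, using steps taken from points where $\theta_k\ge a$. Each passage therefore adds at least $a\varrho/\operatorname{diam}\mathcal U$ to $\sum K_k\theta_k$, a contradiction. Thus $\theta_k\to0$.

*Step 4.* At a terminal or accumulation point $\bar u$, we have $\theta(\bar u)=0$. Hence $\bar u$ minimizes the function (10) built at $\bar u$. It follows that a convex combination of the gradients of the plant cost and the active plant constraints lies in the negative normal cone of $\mathcal U$. The constraint qualification makes the weight of the cost positive, so $\bar u$ is a KKT point.

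Strong convexity also gives $|u_k^\star-u_k|^2\le4\theta_k/\delta_k\to0$. The set of accumulation points is therefore connected, which proves the last assertion of b). □

**Remark 2** *(Exact monotonicity).* The tolerance $\eta$ cannot be removed in general. Consider $A\to P$ with feed concentration $u$ of $A$, cost $u/2-x_A$, and a rate that is constant near the initial point. Lowering $u$ raises the cost if the rate stays constant. Raising $u$ raises the cost if the rate starts to increase steeply just beyond the initial point.

### 4.3. Necessity of the test

The converse holds even among smooth plants with a unique steady state.

**Theorem 3** (No safe first move). *Let the structure fail to be self-limiting. Then there are problem data with $n_u=1$ and $n_q=0$, a nominal plant, and a sequence of plants $\mathcal P_k$, with the following properties:*

a) *All these plants satisfy Assumptions 1 and 2. They have positive feeds, nonnegative $C^\infty$ rates and unique steady states.*

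b) *The input $u_0=0$ is strictly feasible and is not a KKT point.*

c) *If a scheme, possibly randomized, leaves $u_0$ almost surely on the nominal plant, then the probability that its first move on $\mathcal P_k$ is infeasible tends to one. This holds even if it measures the composition, the rates and all their derivatives.*

**Proof.** Let $J$ be a minimal independent set that violates Definition 1. Label one of its links $1$ and put $J'=J\setminus\{1\}$. By (4), every proper subset of $J$ has a positive determinant $P$ for all $\Lambda$.

*Step 1: Form of the plants.* Let $\mathcal U=[-\bar u,\bar u]$ and consider

$$x=x_0+uv+B_Jy,\qquad y_\ell=\psi_\ell(\xi_\ell),\qquad\xi=C_J(\ln x-\ln x_0). \tag{14}$$

Here $x_0>0$, the vector $v$ is a signed coordinate vector, and the $\psi_\ell$ are smooth and nondecreasing with $|\psi_\ell|\le\omega$. The links of $J$ belong to distinct reactions. Thus (14) is of the form (1), with rates $\omega+\psi_\ell$ for these reactions, rate $\omega$ for all others, and feed

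$$b(u)=x_0-\omega S\mathbf1+uv.$$

For small $\omega$ and $\bar u$, the feed is positive, and so is $x$ whenever $\|y\|\le\omega$. Brouwer's theorem then provides a steady state. Write $\Lambda_0=\operatorname{diag}(1/x_{0,l})$.

We construct a nominal plant with $x_p(0)=x_0$ and plants $\mathcal P_k$, $k>1/\bar u$, that coincide with it near $u=0$. For a fixed $\omega_1>0$, the plant $\mathcal P_k$ will satisfy

$$\|y\|\ge\omega_1\qquad\text{whenever }|u|\ge1/k. \tag{15}$$

*Step 2: The case in which all $\Delta(J,I)$ vanish.* Take any $x_0>0$. Here $P_J\equiv0$, so the determinant in Lemma 2a is at least one for every $D$ supported on $J$. By Lemma 1 and the implicit function theorem, every plant (14) has a unique steady state, smooth in $u$.

Let $a(\Lambda)^{\mathsf T}$ be the first row of the adjugate of $N_J(\Lambda)$. Then $a^{\mathsf T}N_J=0$ and $a_1=P_{J'}>0$. Since $C_J$ has independent rows, $v$ can be chosen with $a(\Lambda_0)^{\mathsf T}C_J\Lambda_0v\ne0$. At a steady state,

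$$\xi=u\,C_J\Lambda v-N_J(\Lambda)y,$$

where $\Lambda$ is close to $\Lambda_0$ if $\omega$ and $\bar u$ are small. Multiplication by $a(\Lambda)^{\mathsf T}$ gives $\|\xi\|\ge c|u|$, with $c>0$ independent of the $\psi_\ell$.

For the nominal plant, take $\psi_\ell=0$. For $\mathcal P_k$, let each $\psi_\ell$ vanish near zero and equal $\pm\omega$ for $\pm\xi_\ell\ge c/k$. Then (15) holds with $\omega_1=\omega$.

*Step 3: The case in which some $\Delta(J,I)$ is negative.* Let $x_0$ have a common small value on $I$ and equal one elsewhere. The negative term then dominates (4), so $P_J(\Lambda_0)<0$. For $\ell\in J'$, take $\psi_\ell(\xi)=\omega\tanh(\tau\xi/\omega)$ in all plants.

Regard $y_1$ temporarily as a free parameter. The remaining system uses only links in $J'$, so it has a unique solution, smooth in $(y_1,u)$. This defines a function $\xi_1=Y(y_1,u)$. With $N=N_J(\Lambda_0)$, linearization gives

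$$\frac{\partial Y}{\partial y_1}(0,0)=-\Big(N_{11}-N_{1J'}\big(\tau^{-1}\mathrm{Id}+N_{J'J'}\big)^{-1}N_{J'1}\Big).$$

As $\tau\to\infty$, this tends to $-P_J(\Lambda_0)/P_{J'}(\Lambda_0)>0$. Fix $\tau$ for which it is positive. The same linearization gives $\partial Y/\partial u\,(0,0)=a^{\mathsf T}C_J\Lambda_0v$ for a vector $a$ with $a_1=1$ that does not depend on $v$. Choose $v$ to make this derivative positive too. For small $\omega_1\le\omega$ and $\bar u$, both derivatives are positive on $[-\omega_1,\omega_1]\times\mathcal U$.

For the nominal plant, take $\psi_1=0$. For $\mathcal P_k$, choose a smooth nondecreasing function $W$ that vanishes near zero and equals $\pm\omega_1$ for $\pm u\ge1/k$. The function $\Xi(u)=Y(W(u),u)$ has a positive derivative. Hence $\psi_1=W\circ\Xi^{-1}$, extended by constants, is smooth and nondecreasing.

At any steady state of $\mathcal P_k$, monotonicity of $Y$ places $\xi_1=Y(y_1,u)$ in the range of $\Xi$. Thus $\xi_1=\Xi(u')$ and $y_1=W(u')$ for some $u'$. It follows that $Y(W(u'),u')=Y(W(u'),u)$, so $u'=u$. The steady state is therefore unique and smooth, with $y_1=W(u)$. This gives (15).

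*Step 4: The RTO problem.* Since $B_J$ is injective, there is $\varrho>0$ such that $|B_Jy|\ge3\varrho$ whenever $\|y\|\ge\omega_1$. Take $\bar u<\varrho$ so small that $|x_p(u)-x_0|<\varrho$ on the nominal plant. On $\mathcal P_k$, (15) gives $|x_p(u)-x_0|>2\varrho$ for $|u|\ge1/k$.

Use the cost $-u$ and the constraint $|x-x_0|^2\le\gamma$. Scale the constraint, and modify it outside the bounded region containing the steady states, to meet Assumption 1d. By Sard's theorem, $\gamma\in(\varrho^2,4\varrho^2)$ can be chosen as a regular value for all $k$. The constraint qualification then holds, and a) and b) follow.

All measurements at $u=0$ agree across these plants. The first nonzero input $u^\dagger$ therefore has the same distribution on each of them. It is infeasible on $\mathcal P_k$ with probability at least $\Pr(|u^\dagger|\ge1/k)$, which tends to one. □

Theorems 2 and 3 give the characterization.

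**Corollary 1** (Exact condition). *A structure is self-limiting if and only if, for all problem data on it, some scheme has properties a) and b) of Theorem 2 from every strictly feasible start, on every plant that has unique steady states and satisfies Assumptions 1 and 2.*

## 5. Feasible-side global optimization

Inequality (8) holds at trial compositions that have never been observed. Each rate at such a composition can be bounded from a different past experiment. It is therefore enough to explore the arguments of each rate law, without covering the input space.

We combine this observation with set-membership bounds [15] and the safe-set expansion of [21]. Intermediate measurements are exploited in a related way, for acyclic function networks, in [2]. Define

$$d_j(x,u;x',u')=\nu\max_{j(\ell)=j}\big|c_\ell^{\mathsf T}(\ln x-\ln x')\big|+\|q(u)-q(u')\|,$$

where an empty maximum is zero.

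**Assumption 3** *(Bounded orders and measured rates).* Numbers $\nu>0$ and $\sigma\ge0$ are known such that, for all $j$,

$$|r_j(x,u)-r_j(x',u')|\le d_j(x,u;x',u').$$

Experiment $k$, with $x_k=x_p(u_k)$, returns $\tilde x_k>0$ and $\tilde w_k$ satisfying

$$d_j(\tilde x_k,u_k;x_k,u_k)+|\tilde w_{k,j}-r_j(x_k,u_k)|\le\sigma .$$

The first condition does not restrict rate constants. Suppose that $\ln r_j$ is $\nu_0$-Lipschitz in its $z_\ell$, and that mass balances bound the steady-state rates by $\bar w$. Replacing $r_j$ by $\min\{r_j,\bar w\}$ then preserves the steady state and gives $\nu=\nu_0\bar w$. If $S$ has independent columns, the rates follow from the composition through (1).

### 5.1. RTO formulation

After experiments $0,\dots,k$, let $\mathcal W_k(x,u)$ be the box of vectors $w$ with

$$|w_j-\tilde w_{k',j}|\le d_j(x,u;\tilde x_{k'},u_{k'})+\sigma\qquad\text{for all }j\text{ and all }k'\le k.$$

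This box contains $r(x,u)$. Define

$$\rho_k(x,u)=\chi(x)\max_{w\in\mathcal W_k(x,u)}\|b(u)+Sw-x\|,$$

$$G^{\mathrm U}_{i,k}(u)=\inf\big\{g_i(u,x)+\rho_k(x,u):\ x>0,\ \rho_k(x,u)<2\mu(x)\big\},$$

$$\mathcal F_k=\{u\in\mathcal U:\ G^{\mathrm U}_{i,k}(u)<0,\ i=1,\dots,n_g\}.$$

Given $\varepsilon>0$, call $u$ *resolved* if $\rho_k(x,u)\le\min\{\varepsilon,\mu(x)\}$ for some $x>0$.

The scheme applies any unresolved input in $\mathcal F_k$, as long as one exists. It then returns an input $u^\star\in\mathcal F_k$ that minimizes $G^{\mathrm U}_{0,k}$ over $\mathcal F_k$ to within $\varepsilon$.

### 5.2. Number of experiments

Let $p$ be the largest number of links of one reaction. Over the feasible inputs and their steady states, let $\chi_*$ be the supremum of $\chi$ and $\mu_*$ the infimum of $\mu$. On the same set, let $R_z$ and $R_q$ bound the lengths of the ranges of each $z_\ell$ and each component of $q$. Put

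$$h=\frac{\min\{\varepsilon,\mu_*\}}{6\chi_*\|S\|}.$$

The scheme does not use these quantities.

**Theorem 4** (Feasible-side global optimization). *Let the structure be self-limiting, and let Assumptions 1 and 3 hold with $\sigma\le h$. Suppose that $u_0$ lies in $\{u\in\mathcal U:\max_{i\ge1}G_{p,i}(u)<-2\varepsilon\}$, and let $\mathcal C_\varepsilon$ be its connected component in that set. Then:*

a) *Every applied input and the returned input are feasible.*

b) *The number of experiments is at most*
$$n_r\Big(1+\frac{2\nu R_z}{h}\Big)^{p}\Big(1+\frac{2R_q}{h}\Big)^{n_q}. \tag{16}$$

c) *$\Phi_p(u^\star)\le\inf_{\mathcal C_\varepsilon}\Phi_p+3\varepsilon$.*

**Proof.** Part a). Theorem 1 shows that, whenever $\rho_k(x,u)<2\mu(x)$,

$$\|x_p(u)-x\|\le\rho_k(x,u),\qquad G_{p,i}(u)\le G^{\mathrm U}_{i,k}(u)\le G_{p,i}(u)+2\rho_k(x,u). \tag{17}$$

Every input in $\mathcal F_k$ is therefore feasible.

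Part b). For each reaction, partition the range of its $z_\ell$ and of $q$ into cells with sides $h/(2\nu)$ and $h/2$, respectively. The total number of cells is at most (16).

Suppose that, for every reaction, $(x_p(u),u)$ lies in a cell already visited by some experiment. For reaction $j$, its $d_j$-distance from that experiment is at most $h$. Every side of $\mathcal W_k(x_p(u),u)$ then has length at most $2(h+2\sigma)\le6h$. Since this box contains the true rates,

$$\rho_k(x_p(u),u)\le6h\chi_*\|S\|=\min\{\varepsilon,\mu_*\}$$

for feasible $u$, and $u$ is resolved. Each experiment must therefore visit a new cell for at least one reaction. This proves b). It also shows that $u_0$ is resolved, so $u_0\in\mathcal F_k$ by (17).

Part c). Consider the final $k$. The endpoints of $\mathcal W_k(x,u)$ move by at most $\|q(u)-q(u')\|$ when $u$ is replaced by $u'$. Hence

$$|\rho_k(x,u)-\rho_k(x,u')|\le\kappa\chi(x)|u-u'|. \tag{18}$$

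In particular, $\mathcal F_k$ is open in $\mathcal U$.

Let $u^{(n)}\in\mathcal F_k$ converge to $u\in\mathcal C_\varepsilon$. Each $u^{(n)}$ is resolved, with some trial composition $x^{(n)}$. Under (6), inequality (17) gives

$$\tfrac45x_p(u^{(n)})\le x^{(n)}\le\tfrac43x_p(u^{(n)})$$

componentwise. Thus $\chi(x^{(n)})$ is bounded and $\mu(x^{(n)})$ is bounded away from zero. Under (7), this is immediate.

By (18), $\rho_k(x^{(n)},u)<2\mu(x^{(n)})$ for large $n$, and $\limsup_n\rho_k(x^{(n)},u)\le\varepsilon$. Now (17) gives $G^{\mathrm U}_{i,k}(u)\le G_{p,i}(u)+2\varepsilon<0$ for $i\ge1$, so $u\in\mathcal F_k$.

The nonempty set $\mathcal F_k\cap\mathcal C_\varepsilon$ is thus both open and closed in $\mathcal C_\varepsilon$, and equals it. Every point of $\mathcal C_\varepsilon$ is consequently resolved, and (17) yields

$$\Phi_p(u^\star)\le G^{\mathrm U}_{0,k}(u^\star)\le\inf_{\mathcal C_\varepsilon}G^{\mathrm U}_{0,k}+\varepsilon\le\inf_{\mathcal C_\varepsilon}\Phi_p+3\varepsilon.\qquad\square$$

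**Remark 3** *(Dependence on dimension and kinetics).* Consider a uniformly self-limiting structure with one link per reaction and $n_q=0$. Then (16) becomes

$$n_r\big(1+12\,\nu\bar\chi\|S\|R_z/\varepsilon\big).$$

If the concentrations lie between $x_{\min}$ and $x_{\max}$, one can take $R_z=\max_\ell\|c_\ell\|_1\ln(x_{\max}/x_{\min})$. Rate constants enter only through this logarithm, and $n_u$ does not appear. By comparison, covering the input box at resolution $\varepsilon$ takes of the order of $\varepsilon^{-n_u}$ experiments.

## 6. Case study: Williams–Otto reactor

### 6.1. Test and upper bound

The plant studied in [14] is the Williams–Otto reactor [26], with reactions

$$A+B\to C,\qquad C+B\to P+E,\qquad C+P\to G.$$

Its inputs are the feed rates $F_A,F_B$ and the temperature $T$. The mass fraction of $G$ must satisfy $X_G\le0.08$. We assume that the three reactions are known, and let each rate be an arbitrary continuous, positive, nondecreasing function of its two reactant concentrations.

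Let $x$ contain the mass fractions divided by the relative molar masses $(1,1,2,1,2,3)$ of $(A,B,C,P,E,G)$. With $F=F_A+F_B$, we have $b_A=F_A/F$, $b_B=1-b_A$ and $X_G=3x_G$. The rows of $-S$ for $A,B,C,P$ are

$$(1,0,0),\quad(1,1,0),\quad(-1,1,1),\quad(0,-1,1).$$

Table 1 lists the twenty nonempty independent sets. Its last column is the $G$-component of $Z_{J,I}(a+Sv)$. Here $a$ is a change in the feeds of $A$ and $B$, and $v$ is a change in the rates at fixed composition. The empty set gives $v_3$. All determinants are positive, so the structure is uniformly self-limiting.

**Table 1.** Limiting-reactant calculations.

| Reactions | Limiting reactants | $\Delta$ | Change in $x_G$ |
|---|---|---|---|
| 1 | A; B | 1; 1 | $v_3$ |
| 2 | B; C | 1; 1 | $v_3$ |
| 1, 2 | AB; AC; BC | 1; 1; 2 | $v_3$ |
| 3 | C; P | 1; 1 | $v_1-v_2$; $v_2$ |
| 1, 3 | AC; AP; BC; BP | 1; 1; 1; 1 | $a_A-v_2$; $v_2$; $a_B-2v_2$; $v_2$ |
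| 2, 3 | BC; BP; CP | 1; 1; 2 | $2v_1-a_B$; $a_B-v_1$; $v_1/2$ |
| 1, 2, 3 | ABC; ABP; ACP; BCP | 1; 1; 2; 3 | $2a_A-a_B$; $a_B-a_A$; $a_A/2$; $a_B/3$ |

At fixed composition and temperature, each $r_j$ is proportional to $1/F$. Suppose that $|\partial\ln r_j/\partial(1/T)|\le\Theta$, with $T$ in kelvin, which amounts to a bound on the activation energies. Steady-state rates are below one, so the rate laws may be truncated at one. Assumption 1b then holds with

$$q=(\ln F+\Theta/T,\ \ln F-\Theta/T).$$

Let $a_A=b_A(u)-b_A(u_k)$, so that $a_B=-a_A$. Theorem 1c and Table 1 give

$$X_G(u)\le X_G(u_k)+\max\{9a_A,-6a_A\}+6\Big|\ln\frac F{F_k}\Big|+6\Theta\Big|\frac1T-\frac1{T_k}\Big|. \tag{19}$$

At constant temperature, this bound contains no kinetic constant.

### 6.2. Discussion

The bound is conservative for mild kinetics. At $F=13.6$ and constant temperature, a margin of $0.02$ in $X_G$ certifies moving about $0.03$ flow units from $F_B$ to $F_A$. In return, it holds however steep or curved the rate laws are. The model in (10) may be inaccurate, and may be the two-reaction model used in [14]. The structure used for the filter, however, must contain the true reactions.

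The results concern steady states and make no claim about transients or dynamic stability. Checking Definition 1 by enumeration can take exponential time. Theorem 4 counts plant experiments only, and its numerical subproblems are nonconvex.

## 7. Conclusions

For reaction systems with known structure and monotone kinetics, a finite determinant test decides whether feasible-side convergence can be guaranteed for all problem data without bounding how the rates depend on composition. When the test is passed, limiting-reactant calculations supply the filter gain. Under the smoothness and measurement assumptions of Section 4, the quadratic terms of modifier adaptation can then be adapted online without any constraint violation. When the test is failed, there is a problem on which even the first move cannot be certified.

With bounded reaction orders and sufficiently accurate rate and composition measurements, the same bounds give near-global optimality over the region connected to the start with a margin. The exponent in the experiment count is then set by the number of arguments of a single rate law. Two questions remain open: the exact condition for a prescribed set of several actuators, and the extension to constraints during transients.
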